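\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A Scaling Identity shows that Neural Networks Weakly Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono proved that a feedforward neural network of fixed architecture predicts $Y$ from $X$ better than any constant whenever $\E[Y|X]$ is nonconstant. We give a one-page, self-contained proof. It rests on a change of variables that writes a product of two signs as an absolutely convergent integral of single signs, and it needs neither Fourier analysis nor an approximation theorem. The proof removes the assumption that $X$ has a density and gives the exact size requirement for ReLU networks. We also give a short proof of their converse theorem for identifiable parametric models.
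\end{abstract}

\section{Introduction}

Let $X\in\R^p$ be a random vector of covariates and $Y$ a square-integrable response. Some function of $X$ predicts $Y$ better than a constant exactly when
\begin{equation}\label{eq:signal}
\E[\Var(Y|X)]<\Var(Y).
\end{equation}
The main theorem of Chatterjee and Sudijono \cite{CS25} says that such a function can be found among the neural networks of essentially any fixed architecture. Their second theorem says that smooth identifiable models lack this property. We reprove both in full.

The difficulty in the first theorem is to find a half-space whose indicator is correlated with $Y$. The usual route, taken in \cite{CS25}, goes from half-spaces to complex exponentials and returns to sets by Fourier inversion. We go directly from half-spaces to their intersections. With the convention $\sgn(0)=0$, put
\begin{equation}\label{eq:N}
N(u,v):=\sgn(|u+v|-1)-\sgn(|u-v|-1).
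\end{equation}
This is a signed sum of the four threshold functions $\sgn(u\pm v\pm1)$, and it has the sign of $uv$ wherever it is nonzero. Integrating over the scales of $u$ and $v$ erases everything but their signs:
\begin{equation}\label{eq:identity}
\int_0^\infty\!\!\int_0^\infty N(au,bv)\,\frac{db}{b}\,\frac{da}{a}=\kappa\,\sgn(u)\sgn(v),\qquad u,v\in\R,
\end{equation}
for a constant $0<\kappa<\infty$. So a random variable orthogonal to all threshold functions of $X$ stays so after multiplication by one of them. Repeating this step makes it orthogonal to the indicator of every orthant, and orthants determine a measure.

As an illustration, let $X$ be a standard Gaussian vector in $\R^2$ and $Y=\sgn(X_1X_2)$. By symmetry, $Y$ is uncorrelated with every half-plane bounded by a line through the origin. But $YN(X_1,X_2)$ is nonnegative and has positive mean, so $Y$ is correlated with one of the four variables $\sgn(X_1\pm X_2\pm1)$. Identity \eqref{eq:identity} turns this observation into a proof for every distribution.

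\section{Results}

\subsection{Setup}

An architecture consists of a depth $D\ge1$, hidden widths $w_1,\dots,w_D\ge1$, and an activation $\sigma:\R\to\R$, applied coordinatewise. A \emph{network} with this architecture is a function
\[
f=A_{D+1}\circ\sigma\circ A_D\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_j:\R^{w_{j-1}}\to\R^{w_j}$ are arbitrary affine maps, $w_0=p$ and $w_{D+1}=1$. If $f$ is a network, so is $c_0+c_1f$ for all real $c_0,c_1$. As in \cite{CS25}, the activation is either the ReLU $\sigma(t)=\max(t,0)$ or of \emph{tanh form}: nondecreasing, with $\sigma(-\infty)=0$, $\sigma(0)=1/2$ and $\sigma(\infty)=1$. Continuity is not assumed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants count as affine functions.

\subsection{Weak Learning with a Fixed Architecture}

\begin{theorem}\label{thm:main}
Let $X$ be any random vector in $\R^p$, and let $Y$ be square-integrable and satisfy \eqref{eq:signal}. Fix an architecture with activation of tanh form, or a ReLU architecture with at least two hidden neurons in total. Then some network $f$ with this architecture satisfies
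\[
\E[(Y-f(X))^2]<\Var(Y).
\]
In particular, so does every mean-square optimal network.
\end{theorem}

This contains \cite[Theorem 2.1]{CS25}, which requires a density for $X$ in the tanh case and $w_D\ge2$ in the ReLU case. The proof, in Section~\ref{sec:proofs}, uses two lemmas. Call an integrable random variable $Z$ \emph{balanced} if
\[
\E[Z\sgn\ell(X)]=0\quad\text{for every affine }\ell:\R^p\to\R.
\]
Balanced variables form a vector space, and taking $\ell=1$ shows that they have mean zero.

\begin{lemma}\label{lem:balanced}
If $Z$ is balanced, then $\E[Z|X]=0$ almost surely.
\end{lemma}

The statement is a form of the Cram\'er--Wold theorem \cite{CW36} and corresponds to \cite[Lemma 2.1]{CS25}. Our contribution is its proof through \eqref{eq:identity}. The second lemma connects signs to networks.

\begin{lemma}\label{lem:networks}
Fix an architecture as in Theorem~\ref{thm:main} and an affine function $\ell$. There are networks $f_k$ with $|f_k|\le1$ such that $f_k(x)\to\sgn\ell(x)$ for every $x\in\R^p$.
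\end{lemma}

Sharpening a neuron into a threshold is a standard device, found in Cybenko \cite{Cyb89}. The plan of carrying one threshold through the layers and then adjusting the output is that of \cite{CS25}. Because the limit here is a sign, convergence holds on the hyperplane $\{\ell=0\}$ as well, and no density is needed.

\subsection{The Converse for Identifiable Models}

The next statement is \cite[Theorem 2.2]{CS25}.

\begin{theorem}\label{thm:converse}
Let $f_\theta:\R^p\to\R$, $\theta\in\R^d$, be measurable functions that are $C^2$ in $\theta$, with $f_{\theta_0}$ equal to a constant $c$. Let $X$ be a random vector in $\R^p$, and assume the following.
\begin{enumerate}
\item The matrix $I=\E[\nabla_\theta f_{\theta_0}(X)\nabla_\theta f_{\theta_0}(X)^\top]$ exists and is positive definite.
\item For each sufficiently small $r>0$ there is $\delta>0$ such that $\|f_\theta(X)-c\|<\delta$ implies $|\theta-\theta_0|<r$.
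\item There is $R>0$ such that $\sup_{|\theta-\theta_0|<R}|\partial_{\theta_i}\partial_{\theta_j}f_\theta(X)|\in L^2$ for all $i,j$.
\item The support of $X$ has more than $d+1$ points.
\end{enumerate}
Then there is a nonconstant, square-integrable $Y=g(X)$ for which $\theta_0$ minimizes $\E[(Y-f_\theta(X))^2]$.
\end{theorem}

We keep the choice of $Y$ made in \cite{CS25}, a small perturbation of $c$ orthogonal to the model's tangent space. Only the verification changes: it reduces to one inequality and the expansion of a square.

\subsection{Examples}

\begin{example}[One ReLU neuron]
The only ReLU architecture left out of Theorem~\ref{thm:main} has $D=w_1=1$, and the theorem fails for it. Let $X$ be standard Cauchy and $Y=\sgn X$, so that \eqref{eq:signal} holds. A nonconstant function $c_0+c_1\max(ax+b,0)$ grows linearly on a half-line, so its mean-square error is infinite. The best network is therefore constant.
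\end{example}

\begin{example}[Cram\'er--Wold]
Let $\mu$ and $\nu$ be probability measures on $\R^p$ that agree on closed half-spaces. Toss a fair coin $Z=\pm1$, and draw $X$ from $\mu$ if $Z=1$ and from $\nu$ otherwise. Since $\sgn\ell=\one\{\ell\ge0\}-\one\{\ell\le0\}$, the variable $Z$ is balanced. Lemma~\ref{lem:balanced} gives $\mu(A)-\nu(A)=2\E[Z\one_A(X)]=0$ for every Borel set $A$.
\end{example}

\section{Discussion}

No proof of Theorem~\ref{thm:main} can avoid the content of Lemma~\ref{lem:balanced}. For one neuron with activation $(1+\sgn)/2$, the theorem is exactly that lemma for square-integrable $Z$. The theorem follows quickly if one quotes Cram\'er--Wold or a universal approximation theorem, but the work then lies in the quoted result. The relevant comparison is with the proofs of those results.

The shortest earlier arguments we know are the Fourier ones: the classical proof of Cram\'er--Wold, and the versions for neurons by Cybenko \cite{Cyb89} and Hornik \cite{Hor91}. They first pass from thresholds or neurons to exponentials. They then invoke uniqueness of the Fourier transform of a measure, whose proof takes a smoothing or truncation, an inversion integral, and a limit. The proof in \cite{CS25} carries this out with the functional monotone class theorem, Fourier inversion and smooth cutoffs. Among the alternatives, Hornik, Stinchcombe and White \cite{HSW89} use the Stone--Weierstrass theorem. Walther \cite{Wal97} proves Cram\'er--Wold by a Gaussian calculation. Lyons and Zumbrun \cite{LZ18} use Crofton's measure, Green's identity and powers of the Laplacian, after reducing to odd dimension.

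The proof of Lemma~\ref{lem:balanced} below has no approximation step and never leaves the class of step functions. It uses only Fubini's theorem and the fact that a finite measure is determined by its distribution function. Its one computation takes place in the plane, whatever the dimension of $X$, and the constant $\kappa$ need not be evaluated.

We are not aware of an earlier use of \eqref{eq:identity}, but it has close relatives. Replacing $\sgn(|t|-1)$ by $-\cos t$ in \eqref{eq:N} gives $2\sin u\sin v$. The identity then becomes a product of two Dirichlet integrals, as in the inversion formulas of Gil-Pelaez \cite{GP51} and Shephard \cite{She91}. Those integrals converge only conditionally, whereas our integrand has a single sign and is already made of half-spaces. The region where $N(a,b)=2$, for $a,b>0$, consists of the pairs for which $a,b,1$ are the sides of a triangle. Passare \cite{Pas08} computed its area in logarithmic coordinates to be $\pi^2/2$ in his evaluation of $\sum n^{-2}$, so in fact $\kappa=\pi^2$. Representations of smooth functions by mixtures of threshold units are also well known; see \cite{Ito91,Bar93}.

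Both theorems concern the geometry of the model near a constant function. Ribot, Alexandr and Seigal \cite{RAS26} study this geometry near general subnetworks, using normal cones, paths of single neurons and universal approximation. Inequality \eqref{eq:reach} in our proof of the converse is of the kind that Federer \cite{Fed59} established for normals to sets of positive reach.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
We first prove \eqref{eq:identity}. For $a,b>0$, the value $N(a,b)$ is nonnegative. It equals $2$ when $|1-a|<b<1+a$, and $0$ when $b$ is outside the closure of this interval. Hence
\[
\kappa:=\int_0^\infty\!\!\int_0^\infty N(a,b)\,\frac{db}{b}\,\frac{da}{a}
=\int_0^\infty\frac{2}{a}\log\frac{1+a}{|1-a|}\,da .
\]
The last integrand is positive, is bounded near $0$, has a logarithmic singularity at $1$, and is $O(a^{-2})$ at infinity. Thus $0<\kappa<\infty$. Since $N$ is odd in each variable,
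\[
N(au,bv)=\sgn(u)\sgn(v)\,N(a|u|,b|v|).
\]
The measures $da/a$ and $db/b$ are invariant under scaling, so \eqref{eq:identity} follows, and the corresponding integral of $|N(au,bv)|$ is at most $\kappa$.

Now let $Z$ be balanced, and let $U,V$ be affine functions of $X$. We have $\sgn(|t|-1)=1+\sgn(t-1)-\sgn(t+1)$ for all real $t$, so $N(aU,bV)$ is a signed sum of four signs of affine functions of $X$. By \eqref{eq:identity} and Fubini's theorem, which applies because $\kappa\,\E|Z|<\infty$,
\[
\kappa\,\E[Z\sgn(U)\sgn(V)]=\int_0^\infty\!\!\int_0^\infty\E[ZN(aU,bV)]\,\frac{db}{b}\,\frac{da}{a}=0 .
\]
As $V$ is arbitrary, \emph{$Z\sgn U$ is balanced whenever $Z$ is.} Therefore so are $Z(\sgn U)^2$ and
\[
Z\one\{U\le0\}=Z-\tfrac12Z\sgn U-\tfrac12Z(\sgn U)^2 .
\]
Applying this $p$ times shows that $Z\one\{X_1\le t_1,\dots,X_p\le t_p\}$ is balanced, and so has mean zero, for every $t\in\R^p$. The finite measures $A\mapsto\E[Z^+\one_A(X)]$ and $A\mapsto\E[Z^-\one_A(X)]$ thus have the same distribution function. Hence they are equal, which means that $\E[Z|X]=0$.
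\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:networks}]
Unused neurons are given outgoing weight zero.

For $\sigma$ of tanh form, let $\tau_k(t)=2\sigma(kt)-1$ and $f_k=\tau_k\circ\dots\circ\tau_k\circ\ell$, with $D$ copies of $\tau_k$. This is a network using one neuron per layer, and $|f_k|\le1$. We have $\tau_k(0)=0$, and $\tau_k(t_k)\to\sgn t$ whenever $t_k\to t\ne0$. Applying these two facts layer by layer gives $f_k\to\sgn\ell$ everywhere.

For the ReLU, let $f_k=\max(-1,\min(k\ell,1))$, which is bounded by $1$ and tends to $\sgn\ell$ everywhere. Then
\[
f_k=\sigma(k\ell+1)-\sigma(k\ell-1)-1=1-\sigma\bigl(2-\sigma(k\ell+1)\bigr).
\]
The first expression is a network when $D=1$ and $w_1\ge2$. The second is a network for every $D\ge2$, since $\sigma\circ\sigma=\sigma$ allows extra layers to be inserted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=Y-\E[Y]$. By \eqref{eq:signal} and the law of total variance, $\E[Z|X]$ is not almost surely zero. Lemma~\ref{lem:balanced} gives an affine $\ell$ with $\E[Z\sgn\ell(X)]\ne0$. By Lemma~\ref{lem:networks} and dominated convergence, some network $f$ with $|f|\le1$ has $\gamma:=\E[Zf(X)]\ne0$. The network $\E[Y]+\gamma f$ has mean-square error
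\[
\Var(Y)-2\gamma^2+\gamma^2\,\E[f(X)^2]\le\Var(Y)-\gamma^2<\Var(Y).\qedhere
\]
\end{proof}

\subsection{Proof of the converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By condition 4, there are $d+2$ disjoint balls that each contain $X$ with positive probability. The space of square-integrable functions of $X$ therefore has dimension at least $d+2$. Choose $H=h(X)$ in this space with $\|H\|=1$, orthogonal to $1$ and to the $d$ coordinates of $G:=\nabla_\theta f_{\theta_0}(X)$.

Write $v=\theta-\theta_0$ and $\Delta=f_\theta(X)-c$. We may ignore those $\theta$ with $\Delta\notin L^2$, since they have infinite error for every square-integrable $Y$. We claim that there is a constant $K>0$, independent of $\theta$, with
\begin{equation}\label{eq:reach}
\E[H\Delta]\le K\|\Delta\|^2 .
\end{equation}
Condition 1, and Taylor's theorem with condition 3, give constants $m,M>0$ such that
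\[
\|v^\top G\|\ge2m|v|\quad\text{and}\quad\|\Delta-v^\top G\|\le M|v|^2\qquad\text{for }|v|<R.
\]
Take $0<r\le\min(R,m/M)$ small enough for condition 2, and let $\delta$ be the corresponding constant. If $|v|<r$, then $\|\Delta\|\ge2m|v|-M|v|^2\ge m|v|$, so
\[
\E[H\Delta]=\E[H(\Delta-v^\top G)]\le M|v|^2\le Mm^{-2}\|\Delta\|^2 .
\]
If $|v|\ge r$, then $\|\Delta\|\ge\delta$, so $\E[H\Delta]\le\|\Delta\|\le\delta^{-1}\|\Delta\|^2$. This proves \eqref{eq:reach} with $K=\max(Mm^{-2},\delta^{-1})$.

Let $Y=c+H/(2K)$, which is nonconstant because $H$ has mean zero and norm one. By \eqref{eq:reach},
\[
\|Y-f_\theta(X)\|^2-\|Y-c\|^2=\|\Delta\|^2-K^{-1}\E[H\Delta]\ge0.\qedhere
\]
\end{proof}

\begin{thebibliography}{HSW89}

\bibitem[Bar93]{Bar93}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[CS25]{CS25}
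S.~Chatterjee and T.~Sudijono. Non-identifiability distinguishes neural networks among parametric models. arXiv:2504.18017, 2025.

\bibitem[CW36]{CW36}
H.~Cram\'er and H.~Wold. Some theorems on distribution functions. \emph{J. London Math. Soc.}, 11:290--294, 1936.

\bibitem[Cyb89]{Cyb89}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[Fed59]{Fed59}
H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem[GP51]{GP51}
J.~Gil-Pelaez. Note on the inversion theorem. \emph{Biometrika}, 38:481--482, 1951.

\bibitem[Hor91]{Hor91}
K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

\bibitem[HSW89]{HSW89}
K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

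\bibitem[Ito91]{Ito91}
Y.~Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. \emph{Neural Networks}, 4:385--394, 1991.

\bibitem[LZ18]{LZ18}
R.~Lyons and K.~Zumbrun. A calculus proof of the Cram\'er--Wold theorem. \emph{Proc. Amer. Math. Soc.}, 146:1331--1334, 2018.

\bibitem[Pas08]{Pas08}
M.~Passare. How to compute $\sum 1/n^2$ by solving triangles. \emph{Amer. Math. Monthly}, 115:745--752, 2008.

\bibitem[RAS26]{RAS26}
\'A.~Ribot, Y.~Alexandr, and A.~Seigal. Do neural models prefer their submodels? arXiv:2610.28439, 2026.

\bibitem[She91]{She91}
N.~G. Shephard. From characteristic function to distribution function: a simple framework for the theory. \emph{Econometric Theory}, 7:519--529, 1991.

\bibitem[Wal97]{Wal97}
G.~Walther. On a conjecture concerning a theorem of Cram\'er and Wold. \emph{J. Multivariate Anal.}, 63:313--319, 1997.

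\end{thebibliography}

\end{document}
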